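\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\uQ}{\underline{Q}}

\title{\bf\Large Regret of Optimistic Robust Value Iteration:\\
One Potential Function and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

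\begin{document}
\maketitle

\begin{abstract}
Distributionally robust reinforcement learning seeks a policy that remains good when the
transitions of the training environment are perturbed. For total-variation perturbations of
radius $\rho$, under a vanishing minimal value assumption, Lu, Zhong, Zhang and Blanchet showed
that their algorithm \texttt{OPROVI-TV} has regret
$\widetilde{\mathcal O}(\sqrt{\min\{H,\rho^{-1}\}H^2SAK})$. We give a short proof of this
theorem for the same algorithm and bonus, with the same logarithmic factor and lower order term.
The proof adds a small multiple of the squared pessimistic value to the width of the confidence
interval. The empirical variance in the bonus then cancels within a single Bellman step. As a
result, we never compare an empirical variance with a true one, and we never sum variances along
a trajectory. The only results quoted are the robust Bellman equations and the empirical
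Bernstein inequality.
\end{abstract}

\section{Introduction}

A policy obtained by reinforcement learning (RL) is often deployed in an environment that differs
from the one in which it was trained. Robust Markov decision processes (RMDPs) model this by
scoring a policy against the worst transitions near the training ones
\citep{iyengar2005,nilim2005}. When data come only from interaction with the training
environment, the learner must also explore, and the states that matter in the worst case may be
out of its reach.

\citet{lu2024} showed that this can force linear regret for total-variation (TV) robust sets.
Their main theorem is the positive counterpart: if the optimal robust value vanishes at some
state, optimistic value iteration with a Bernstein bonus has regret of order $\sqrt K$, at a rate
that is minimax optimal up to logarithms when $\rho=0$.

Much of their proof is spent on the variance inside the bonus. This is the variance of an
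estimated value under the empirical kernel. They convert it to the variance of the executed
policy's value under the true kernel, prove a robust law of total variance for the latter, and
transfer that law to the observed trajectories. We ask:
\begin{center}
\emph{Can the variance in the bonus be controlled where it is computed,\\
inside the empirical model and one step at a time?}
\end{center}
It can, and doing so removes all three of these stages.

\subsection{Contributions}

\paragraph{A potential that cancels the variance.}
Let $\oV$ and $\uV$ be the optimistic and pessimistic values of the algorithm, and let $\hs^2$ be
the empirical variance in its bonus. For a small $\lambda>0$, the variance adds at most
$\lambda\hs^2$ to the one-step bound on the width $\oV-\uV$, apart from a term proportional to
the inverse visit count. It enters the one-step bound on $\uV^2$ as $-\hs^2$. Hence
\[
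\Psi=\oV-\uV+\lambda\,\uV^2
\]
satisfies a linear recursion with no variance in it (Lemma~\ref{lem:potential}). This is an
algebraic property of the update rule. We then replace the empirical kernel by the true one just
once, for the nonnegative function $\Psi$.

\paragraph{The regret theorem at full strength.}
Theorem~\ref{thm:main} recovers the result of \citet{lu2024} for every $\rho\in[0,1)$ and every
$K$, with explicit constants. The parameter $\lambda$ appears only in the analysis. We also make
two smaller simplifications. The dual variable needs no covering argument, because the relevant
error is piecewise linear in it. The dual formula and the bound $\min\{H,\rho^{-1}\}$ on the
values are both read off from the classical worst-case distribution. Table~\ref{tab:compare}
compares the two proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
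\hline
Ingredient & \citet[Appendix C]{lu2024} & This work\\
\hline
Lemmas in the regret analysis & thirteen & three\\
Variances under the true kernel & compared with empirical ones & not used\\
Sum of the variance bonuses & Cauchy--Schwarz and a total variance law & cancels in each step\\
Martingale sequences & three & one, for the visit counts\\
Uniformity in the dual variable & covering of $[0,H]$ & $S$ breakpoints\\
\hline
\end{tabular}
\caption{Two proofs of the same regret bound for the same algorithm.}
\label{tab:compare}
\end{table}

\subsection{Related Works}

\paragraph{Robust RL with interactive data collection.}
The setting, the algorithm and the theorem are those of \citet{lu2024}; we refer to the July 2026
revision. Our proof of optimism (Lemma~\ref{lem:sandwich}) is a condensed form of theirs. Related
guarantees are known for linear models \citep{liuxu2024,liuwangxu2024}, other divergences
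\citep{he2025,ghosh2025} and Markov games \citep{farhat2025}. We know of no earlier proof of the
theorem that is shorter than the original. The worst-case distribution in a TV ball and the
associated dual problem go back to \citet{iyengar2005}. The truncated form of the dual is used by
\citet{shi2023} and \citet{liuxu2024}, and the $\rho^{-1}$ bound on the range of robust values is
due to \citet{shi2023}.

\paragraph{Regret analysis in non-robust RL.}
Splitting the estimation error around the optimal value, at the cost of a factor
$1+\mathcal O(1/H)$ per step, is due to \citet{azar2017}. Paired upper and lower values are used
by \citet{dann2019} and \citet{zanette2019}, and a bonus built on their midpoint by
\citet{liu2021}. Our comparison of expected and observed counts is a standard supermartingale
argument, as in \citet{dann2017}.

The potential also has precedents. Variances are telescoped against squared values in
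\citet{zhang2021} and in the total variance lemma of \citet{lu2024}. Variance and gap recursions
are run in the empirical model by \citet{azar2013} and \citet{menard2021}, respectively. The
closest idea is that of \citet{lee2025}, who separate the variance from the count with a free
parameter and carry a quadratic function of the true optimal value through an induction. Their
algorithm is non-robust and has no variance in its bonus. What we add is a potential made of the
algorithm's own iterates, which absorbs an empirical variance bonus before the true kernel
enters. For non-robust MDPs, \citet{zamir2026} remove the logarithms from the leading term of the
expected regret with a different bonus; we do not pursue this.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. For a signed
measure $p$ and a function $f$ on a finite set, $pf=\sum_xp(x)f(x)$. If $p$ is a distribution,
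$\sigma_p(f)=(p(f^2)-(pf)^2)^{1/2}$ is the standard deviation, which is a seminorm in $f$.
Squares, minima and inequalities of functions are pointwise.

\section{Preliminaries}

\subsection{Robust Markov Decision Processes}

An episodic RMDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, a horizon $H$, known
rewards $R_h(s,a)\in[0,1]$, and unknown nominal transitions $P^\star_h(\cdot|s,a)$. Fix
$\rho\in[0,1)$. The TV robust set around a distribution $p$ on $\cS$ is the set of distributions
\[
\mathcal P_\rho(p)=\Big\{q:\ \tfrac12\textstyle\sum_{x}|q(x)-p(x)|\le\rho\Big\}.
\]
The robust values $V_h^\pi(s)$ and $Q_h^\pi(s,a)$ of a Markov policy $\pi$ are its smallest
expected rewards over steps $h,\dots,H$, when each transition is chosen from the robust set
around the nominal one, separately for each step, state and action. The optimal robust values
are $V_h^\star=\max_\pi V_h^\pi$ and $Q_h^\star=\max_\pi Q_h^\pi$. All values vanish at step
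$H+1$.

We use the standard robust Bellman equations \citep{iyengar2005,nilim2005,blanchet2023}:
\begin{equation}\label{eq:bellman}
Q_h^\pi(s,a)=R_h(s,a)+\inf_{q\in\mathcal P_\rho(P_h^\star(\cdot|s,a))}qV_{h+1}^\pi,
\qquad V_h^\pi(s)=\EE_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a).
\end{equation}
Moreover, one policy attains $V^\star$ and $Q^\star$ everywhere, and
$V_h^\star(s)=\max_aQ_h^\star(s,a)$. Throughout,
\[
L=\min\{H,\rho^{-1}\}\in[1,H],\qquad\text{with } L=H \text{ if }\rho=0.
\]

\subsection{Interactive Data Collection and Regret}

In episode $k\in[K]$, the learner chooses a policy $\pi^k$ using the history $\cF_{k-1}$ of the
earlier episodes. It runs $\pi^k$ under $P^\star$ from a fixed state $s_1$ and observes the
transitions $(s_h^k,a_h^k,s_{h+1}^k)_{h\in[H]}$. Its regret is measured in robust values:
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big).
\]

\section{The Assumption, the Algorithm, and the Regret Bound}

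\subsection{Vanishing Minimal Value: A Truncated Backup}

\begin{assumption}[Vanishing minimal value]\label{ass:vmv}
$\min_{s\in\cS}V_1^\star(s)=0$.
\end{assumption}

If $S=1$, this assumption makes the regret zero, so we take $S\ge2$. For a distribution $p$ and a
function $f\ge0$, define
\begin{equation}\label{eq:T}
T_pf=\max_{\eta\in[0,H]}\big\{p(f\wedge\eta)-\rho\eta\big\}.
\end{equation}
Since $f\wedge\eta=\eta-(\eta-f)_+$, this is exactly the dual-form backup used by the algorithm
of \citet{lu2024}.

\begin{proposition}[Properties of the backup]\label{prop:T}
\leavevmode
\begin{enumerate}
\item[(i)] If $0\le g\le f$, then $0\le T_pf-T_pg\le p(f-g)$. In particular, $0\le T_pf\le pf$.
\item[(ii)] Under Assumption~\ref{ass:vmv}, every policy $\pi$ and every $(h,s,a)$ satisfy
\[
Q_h^\pi(s,a)=R_h(s,a)+T_{P_h^\star(\cdot|s,a)}V_{h+1}^\pi\le L.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
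The proof is in Appendix~\ref{app:T}.
\end{proof}

\subsection{Algorithm: OPROVI-TV}

\paragraph{Transition estimation.}
Let $N_h^k(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$. Let
$\widehat P_h^k(\cdot|s,a)$ be the empirical distribution of the next states on those visits, or
the uniform distribution if there are none. Fix $\delta\in(0,1)$ and put
$\iota=\log(S^3AH^2K^{3/2}/\delta)$. Whenever $(k,h,s,a)$ is fixed, we abbreviate
\begin{equation}\label{eq:short}
p=P_h^\star(\cdot|s,a),\qquad \hp=\widehat P_h^k(\cdot|s,a),\qquad \hs=\sigma_{\hp},\qquad
\alpha=\frac{\iota}{N_h^k(s,a)\vee1}.
\end{equation}

\paragraph{Optimistic robust planning.}
In episode $k$, the algorithm sets $\oV_{H+1}^k=\uV_{H+1}^k=0$ and computes, for $h=H,\dots,1$,
\begin{equation}\label{eq:update}
\begin{aligned}
\oQ_h^k(s,a)&=\big(R_h(s,a)+T_{\hp}\oV_{h+1}^k+b\big)\wedge L,
&\qquad \oV_h^k(s)&=\oQ_h^k(s,\pi_h^k(s)),\\
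\uQ_h^k(s,a)&=\big(R_h(s,a)+T_{\hp}\uV_{h+1}^k-b\big)\vee0,
&\qquad \uV_h^k(s)&=\uQ_h^k(s,\pi_h^k(s)).
\end{aligned}
\end{equation}
Here $\pi_h^k(s)$ is any maximizer of $\oQ_h^k(s,\cdot)$. The algorithm then executes $\pi^k$.

\paragraph{Bonus function.}
Write $W_h^k=\oV_h^k-\uV_h^k$ for the width and $M_h^k=(\oV_h^k+\uV_h^k)/2$ for the midpoint. The
bonus $b=b_h^k(s,a)$ is
\begin{equation}\label{eq:bonus}
b=\sqrt{c_1\alpha}\;\hs(M_{h+1}^k)+\frac{2\,\hp W_{h+1}^k}{H}+c_2H^2S\alpha+\frac1{\sqrt K}.
\end{equation}

\subsection{Theoretical Guarantees}

\begin{theorem}[Online regret of \texttt{OPROVI-TV}]\label{thm:main}
Let $\rho\in[0,1)$, suppose Assumption~\ref{ass:vmv} holds, and take $c_1\ge8$ and $c_2\ge25$.
With probability at least $1-\delta$,
\[
\mathrm{Regret}(K)\le\sum_{k=1}^KW_1^k(s_1)\le
C\Big(\iota\sqrt{\min\{H,\rho^{-1}\}H^2SAK}+H^3S^2A\iota^2\Big),
\]
where $C=3e^6(c_1+2c_2+15)$.
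\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proof is in Appendix~\ref{app:main}.
\end{proof}

As $\iota\le3\log(SAHK/\delta)$, this is the main theorem of \citet[Section 4.3]{lu2024}. Their
statement suppresses lower order terms in $K$. The term $H^3S^2A\iota^2$ appears in the last
display of their proof.

The widths are observable, so they can be used to select a policy, as in \citet{dann2019}.

\begin{corollary}[Sample complexity]\label{cor:pac}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon>0$ and let $\widehat k$ minimize
$W_1^k(s_1)$. If $K\ge4C^2LH^2SA\iota^2/\varepsilon^2+2CH^3S^2A\iota^2/\varepsilon$, then
$\pi^{\widehat k}$ is $\varepsilon$-optimal at $s_1$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
On the event used to prove Theorem~\ref{thm:main}, the average width is at most $\varepsilon$,
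and each width bounds the suboptimality of its policy by Lemma~\ref{lem:sandwich}.
\end{proof}

\section{Conclusions and Discussions}

The regret bound for \texttt{OPROVI-TV} follows from optimism, one inequality for a potential,
and a harmonic sum. The proof also shows where the rate comes from. Each of the $HK$ steps costs
about $\lambda L$, because a unit reward raises a squared value by at most $2L$. The visit counts
cost about $HSA\iota^2/\lambda$ in total, and balancing the two gives $H\iota\sqrt{LSAK}$. The
potential inequality uses the backup only through Proposition~\ref{prop:T}(i), so it may be
useful for other nonlinear backups. We have not tried to improve the constant or the lower order
term.

\begin{thebibliography}{99}\small

\bibitem[Azar et~al.(2013)]{azar2013}
M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of
reinforcement learning with a generative model. \emph{Machine Learning}, 91:325--349, 2013.

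\bibitem[Azar et~al.(2017)]{azar2017}
M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning.
\emph{ICML}, 2017.

\bibitem[Blanchet et~al.(2023)]{blanchet2023}
J.~Blanchet, M.~Lu, T.~Zhang and H.~Zhong. Double pessimism is provably efficient for
distributionally robust offline reinforcement learning: Generic algorithm and robust partial
coverage. \emph{NeurIPS}, 2023.

\bibitem[Dann et~al.(2017)]{dann2017}
C.~Dann, T.~Lattimore and E.~Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic
reinforcement learning. \emph{NeurIPS}, 2017.

\bibitem[Dann et~al.(2019)]{dann2019}
C.~Dann, L.~Li, W.~Wei and E.~Brunskill. Policy certificates: Towards accountable reinforcement
learning. \emph{ICML}, 2019.

\bibitem[Farhat et~al.(2025)]{farhat2025}
Z.~U. Farhat, D.~Ghosh, G.~K. Atia and Y.~Wang. Sample-efficient distributionally robust
multi-agent reinforcement learning via online interaction. arXiv:2508.02948, 2025.

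\bibitem[Ghosh et~al.(2025)]{ghosh2025}
D.~Ghosh, G.~K. Atia and Y.~Wang. ORVIT: Near-optimal online distributionally robust
reinforcement learning. arXiv:2508.03768, 2025.

\bibitem[He et~al.(2025)]{he2025}
Y.~He, Z.~Liu, W.~Wang and P.~Xu. Sample complexity of distributionally robust off-dynamics
reinforcement learning with online interaction. arXiv:2511.05396, 2025.

\bibitem[Iyengar(2005)]{iyengar2005}
G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research},
30(2):257--280, 2005.

\bibitem[Lee and Oh(2025)]{lee2025}
H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025.
arXiv:2503.00810.

\bibitem[Liu et~al.(2021)]{liu2021}
Q.~Liu, T.~Yu, Y.~Bai and C.~Jin. A sharp analysis of model-based reinforcement learning with
self-play. \emph{ICML}, 2021.

\bibitem[Liu et~al.(2024)]{liuwangxu2024}
Z.~Liu, W.~Wang and P.~Xu. Upper and lower bounds for distributionally robust off-dynamics
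reinforcement learning. arXiv:2409.20521, 2024.

\bibitem[Liu and Xu(2024)]{liuxu2024}
Z.~Liu and P.~Xu. Distributionally robust off-dynamics reinforcement learning: Provable
efficiency with linear function approximation. arXiv:2402.15399, 2024.

\bibitem[Lu et~al.(2024)]{lu2024}
M.~Lu, H.~Zhong, T.~Zhang and J.~Blanchet. Distributionally robust reinforcement learning with
interactive data collection: Fundamental hardness and near-optimal algorithms.
arXiv:2404.03578, 2024; revised July 2026.

\bibitem[Maurer and Pontil(2009)]{maurer2009}
A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization.
\emph{COLT}, 2009. arXiv:0907.3740.

\bibitem[M\'enard et~al.(2021)]{menard2021}
P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent and M.~Valko. Fast active
learning for pure exploration in reinforcement learning. \emph{ICML}, 2021.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim2005}
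A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition
matrices. \emph{Operations Research}, 53(5):780--798, 2005.

\bibitem[Shi et~al.(2023)]{shi2023}
L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist and Y.~Chi. The curious price of distributional
robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.

\bibitem[Zamir et~al.(2026)]{zamir2026}
G.~Zamir, V.~Boone, M.~Zurek and Y.~Chen. Closing the log gap: Minimax-optimal regret for
episodic RL. arXiv:2610.40165, 2026.

\bibitem[Zanette and Brunskill(2019)]{zanette2019}
A.~Zanette and E.~Brunskill. Tighter problem-dependent regret bounds in reinforcement learning
without domain knowledge using value function bounds. \emph{ICML}, 2019.

\bibitem[Zhang et~al.(2021)]{zhang2021}
Z.~Zhang, X.~Ji and S.~S. Du. Is reinforcement learning more difficult than bandits? A
near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.

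\end{thebibliography}

\appendix

\section{Proofs for Properties of the Backup}\label{app:T}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
Part (i) follows from $0\le f\wedge\eta-g\wedge\eta\le f-g$ and $T_p0=0$.

For (ii), let $f:\cS\to[0,H]$ vanish at some state $x_0$. Every $q\in\mathcal P_\rho(p)$ and
$\eta\in[0,H]$ satisfy $qf\ge q(f\wedge\eta)\ge p(f\wedge\eta)-\rho\eta$, so $qf\ge T_pf$.
Conversely, remove mass $\rho$ from $p$, taking states in decreasing order of $f$, and call the
remaining measure $p'$. There is a level $\eta\in[0,H]$ with $f\ge\eta$ on the removed mass and
$f\le\eta$ on the remaining mass. Placing the removed mass at $x_0$ gives
$q\in\mathcal P_\rho(p)$ with $qf=p'f=p(f\wedge\eta)-\rho\eta\le T_pf$. Hence
\begin{equation}\label{eq:dual}
\inf_{q\in\mathcal P_\rho(p)}qf=T_pf=p'f\le(1-\rho)\max f.
\end{equation}
Rewards are nonnegative, so \eqref{eq:bellman} gives $\min V_h^\star\ge\min V_{h+1}^\star\ge0$.
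By Assumption~\ref{ass:vmv} and $0\le V_h^\pi\le V_h^\star$, every $V_h^\pi$ therefore vanishes
somewhere. Applying \eqref{eq:dual} to $V_{h+1}^\pi$ gives the identity in (ii), and also
$\max Q_h^\pi\le1+(1-\rho)\max Q_{h+1}^\pi$. Thus $Q_h^\pi\le\sum_{i=0}^{H-1}(1-\rho)^i\le L$.
\end{proof}

\section{Proofs for the Regret of OPROVI-TV}\label{app:main}

We use the shorthand \eqref{eq:short}. When $(k,h)$ is fixed, a function written without indices
is taken at step $h+1$ of episode $k$. For example, $W=W_{h+1}^k$ and $V^\star=V_{h+1}^\star$.
Since $S\ge2$, we have $\iota\ge2+\log K$ and $\iota\ge\log(2/\delta)$.

The typical event $\cE$ is the event that, for all $(k,h,s,a)$,
\begin{align}
|(\hp-p)(V^\star\wedge\eta)|&\le\sqrt{8\alpha}\;\hs(V^\star)+10H\alpha
&&\text{for all }\eta\in[0,H],\label{eq:E1}\\
|(\hp-p)u|&\le\frac{\hp|u|}{2H}+14H^2S\alpha
&&\text{for all }u:\cS\to[-H,H].\label{eq:E2}
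\end{align}

\begin{lemma}[Typical event]\label{lem:event}
$\mathbb P(\cE)\ge1-\delta/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
We use the empirical Bernstein inequality \citep[Theorem 4]{maurer2009}. Take $t>0$ and $n\ge2$
i.i.d.\ variables in $[0,1]$, and let $v$ be the variance of their empirical distribution. With
probability at least $1-2e^{-t}$, the true mean exceeds the empirical mean by at most
$\sqrt{2vt/(n-1)}+7t/(3(n-1))$.

We may draw $K$ independent next states for each $(h,s,a)$ in advance and reveal one per visit.
Consider the $2S$ functions $g=\mathbf 1_{\{x\}}$ and $g=V^\star\wedge V^\star(x)$, for
$x\in\cS$. For each nonzero $g$, apply the inequality with $t=2\iota$ to $g/\|g\|_\infty$ and
$1-g/\|g\|_\infty$, for every $(h,s,a)$ and $2\le n\le K$. The total failure probability is at
most $8S^2AHKe^{-2\iota}\le\delta/2$. Outside this failure event, $n-1\ge n/2$ gives
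\begin{equation}\label{eq:EB}
|(\hp-p)g|\le\sqrt{8\alpha}\;\hs(g)+10\alpha\|g\|_\infty
\end{equation}
for all these $g$ and all $(k,h,s,a)$. When $N_h^k(s,a)\le1$, this holds trivially because
$\alpha=\iota\ge2$.

The map $\eta\mapsto(\hp-p)(V^\star\wedge\eta)$ is continuous, affine between consecutive values
of $V^\star$, and constant on either side of their range. Its absolute value is therefore largest
at a value of $V^\star$. Truncation is $1$-Lipschitz and so does not increase variance. Thus
\eqref{eq:EB} implies \eqref{eq:E1}.

For indicators, \eqref{eq:EB} and the AM--GM inequality give
$|\hp(x)-p(x)|\le\sqrt{8\alpha\hp(x)}+10\alpha\le\hp(x)/(2H)+14H\alpha$. Multiplying by $|u(x)|$
and summing over $x$ gives \eqref{eq:E2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the potential
\begin{equation}\label{eq:Psi}
\Psi_h^k=W_h^k+\lambda\,(\uV_h^k)^2,\qquad\text{where}\quad
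\frac1\lambda=H^2S+\frac1\iota\sqrt{\frac{LK}{SA}}.
\end{equation}
Note that $H^2S\le1/\lambda$ and $\lambda L\le1/H$. On $\cE$, Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:chain}
0\le V_h^\star-V_h^{\pi^k}\le W_h^k\le\Psi_h^k\le\oV_h^k\le H,
\end{equation}
where $\Psi_h^k\le\oV_h^k$ holds because $\lambda\uV_h^k\le1$. It remains to bound
$\sum_k\Psi_1^k(s_1)$.

\paragraph{Step 1: bounding one episode.}
On $\cE$, apply \eqref{eq:E2} to $u=\Psi$ and rearrange. Since $(1-\frac1{2H})^{-1}\le1+\frac1H$,
we get $\hp\Psi\le(1+\frac1H)(p\Psi+14\alpha/\lambda)$. Insert this into
Lemma~\ref{lem:potential} and put $c=c_1+2c_2+14$. For every $(k,h,s)$ and $a=\pi_h^k(s)$,
\begin{equation}\label{eq:true}
\Psi_h^k(s)\le e^{6/H}\Big(p\Psi_{h+1}^k+\frac{c\alpha}{\lambda}+2\lambda L+\frac2{\sqrt K}\Big).
\end{equation}
Define
\[
Z_k=\frac1H\sum_{h=1}^H\frac1{N_h^k(s_h^k,a_h^k)\vee1}\in[0,1],\qquad z_k=\EE[Z_k\mid\cF_{k-1}].
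\]
All quantities in \eqref{eq:true} are determined by $\cF_{k-1}$, and $p$ is the transition law
followed in episode $k$. Iterating \eqref{eq:true} from $h=1$ to $H$, with $\Psi_{H+1}^k=0$,
therefore shows that on $\cE$,
\begin{equation}\label{eq:episode}
\Psi_1^k(s_1)\le e^6H\Big(\frac{c\,\iota z_k}{\lambda}+2\lambda L+\frac2{\sqrt K}\Big).
\end{equation}

\paragraph{Step 2: summing the inverse counts.}
This step does not use $\cE$. Successive visits to a fixed $(h,s,a)$ have counts $0,1,2,\dots$,
so $\sum_kZ_k\le SA(2+\log K)\le SA\iota$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have
$\EE[e^{-Z_k}\mid\cF_{k-1}]\le e^{-z_k/2}$, and hence $\EE\exp(\sum_k(z_k/2-Z_k))\le1$. By
Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:counts}
\sum_{k=1}^Kz_k\le2SA\iota+2\log(2/\delta)\le3SA\iota.
\end{equation}

\paragraph{Step 3: combining the bounds.}
With probability at least $1-\delta$, both $\cE$ and \eqref{eq:counts} hold. Summing
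\eqref{eq:episode} and substituting $\lambda$ from \eqref{eq:Psi} then gives
\[
\sum_{k=1}^K\Psi_1^k(s_1)\le e^6H\Big(\frac{3cSA\iota^2}{\lambda}+2\lambda LK+2\sqrt K\Big)
\le3e^6(c+1)\Big(H\iota\sqrt{LSAK}+H^3S^2A\iota^2\Big).
\]
The last inequality uses that $\lambda LK$ and $2\sqrt K$ are each at most $\iota\sqrt{LSAK}$.
Together with \eqref{eq:chain}, this proves the theorem.
\end{proof}

\subsection{Key Lemmas}

\begin{lemma}[Optimism and pessimism]\label{lem:sandwich}
On $\cE$, for all $k\in[K]$ and $h\in[H+1]$,
\[
0\le\uV_h^k\le V_h^{\pi^k}\le V_h^\star\le\oV_h^k\le L.
\]
\end{lemma}

\begin{lemma}[Potential inequality]\label{lem:potential}
On $\cE$, for all $(k,h,s)$ and $a=\pi_h^k(s)$, the potential \eqref{eq:Psi} satisfies
\[
\Psi_h^k(s)\le\Big(1+\frac5H\Big)\hp\Psi_{h+1}^k+\frac{(c_1+2c_2)\alpha}{\lambda}
+2\lambda L+\frac2{\sqrt K}.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sandwich}}

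\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
The claim is trivial at step $H+1$. Assume it at step $h+1$, fix $(s,a)$, and let $f$ be any
function with $\uV\le f\le\oV$. For each $\eta$ we can write $f\wedge\eta=V^\star\wedge\eta+u$
with $|u|\le W\le H$. So \eqref{eq:T}, \eqref{eq:E1} and \eqref{eq:E2} give
\[
|T_{\hp}f-T_pf|\le\max_{\eta\in[0,H]}|(\hp-p)(f\wedge\eta)|
\le\sqrt{8\alpha}\;\hs(V^\star)+\frac{\hp W}{2H}+24H^2S\alpha.
\]
Since $|V^\star-M|\le W/2$, we have $\hs(V^\star)\le\hs(M)+\frac12\sqrt{H\,\hp W}$. Also
$\sqrt{2H\alpha\,\hp W}\le\hp W/(2H)+H^2\alpha$. Therefore
\[
|T_{\hp}f-T_pf|\le\sqrt{8\alpha}\;\hs(M)+\frac{\hp W}{H}+25H^2S\alpha\le b.
\]
Taking $f=V^\star$ and $f=V^{\pi^k}$, and using the monotonicity of $T_{\hp}$, we obtain
\[
T_{\hp}\oV+b\ge T_pV^\star,\qquad T_{\hp}\uV-b\le T_pV^{\pi^k}.
\]
Add $R_h(s,a)$ and apply Proposition~\ref{prop:T}(ii). The true $Q$-values lie in $[0,L]$, so the
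clipping in \eqref{eq:update} preserves both inequalities: $\oQ_h^k\ge Q_h^\star$ and
$\uQ_h^k\le Q_h^{\pi^k}$. Maximize the first over $a$ and evaluate the second at $a=\pi_h^k(s)$.
This gives the claim at step $h$, whose outer bounds $0$ and $L$ hold by clipping.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
We use $\cE$ only for the ordering $0\le\uV\le\oV\le L$ at steps $h$ and $h+1$, which
Lemma~\ref{lem:sandwich} provides.

By \eqref{eq:update} and Proposition~\ref{prop:T}(i), $W_h^k(s)\le\hp W+2b$. In the bonus
\eqref{eq:bonus}, use $H^2S\le1/\lambda$ and
$2\sqrt{c_1\alpha}\,\hs(M)\le\lambda\hs(M)^2+c_1\alpha/\lambda$. This gives
\begin{equation}\label{eq:width}
W_h^k(s)\le\Big(1+\frac4H\Big)\hp W+\lambda\,\hs(M)^2+\frac{(c_1+2c_2)\alpha}{\lambda}
+\frac2{\sqrt K}.
\end{equation}
Again by \eqref{eq:update} and Proposition~\ref{prop:T}(i),
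$\uV_h^k(s)\le1+\hp\uV\le1+\hp M$. Both $\uV_h^k(s)$ and $\hp M$ lie in $[0,L]$, so
$\uV_h^k(s)^2-(\hp M)^2\le2L$. Moreover, $M^2-\uV^2=\frac12W(M+\uV)\le LW$. Hence
\begin{equation}\label{eq:square}
\uV_h^k(s)^2\le\hp(M^2)-\hs(M)^2+2L\le\hp(\uV^2)+L\,\hp W-\hs(M)^2+2L.
\end{equation}
Add $\lambda$ times \eqref{eq:square} to \eqref{eq:width}. The variance cancels. Since
$\lambda L\le1/H$, the terms under $\hp$ sum to at most
$(1+\frac5H)\hp W+\lambda\hp(\uV^2)\le(1+\frac5H)\hp\Psi$, which proves the lemma.
\end{proof}

\end{document}
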